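# The Price of Locality in Gaussian Graph Signal Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signal on a large network must often be compressed and recovered using only nearby data. We study what this restriction costs for a single snapshot of a Gaussian graph signal observed in white noise. Each node computes a variable-length message from the observations within $r$ hops, and estimates its own value from the messages within $r$ hops. For Lipschitz spectra, we prove that such codes come within $(\ln r)^{O(1)}/r$ per node of Shannon's rate-distortion limit on every connected graph with at least $r$ nodes, including expanders. The same holds for piecewise Lipschitz bandlimited spectra, provided that the eigenvalues do not accumulate at the jumps. On cycles this order is optimal up to the logarithmic factor. For analytic spectra lying strictly above the water level, we bound the loss from both sides by the average reciprocal volume of a ball. On $d$-dimensional tori the loss is then $r^{-d}$ up to logarithmic factors. The main tool splits a correlated Gaussian test channel into polylogarithmically many local measurements whose innovations are exactly independent, apart from a negligible remainder. The results are existence theorems, and the codes are not claimed to be efficient.

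## I. Introduction

Data collected over a network are seldom available in one place. A compression scheme that starts with the graph Fourier transform needs the whole signal to produce a single coefficient. One would rather form each bit from the data near one node, and recover each value from the bits stored nearby.

Li, Shlezinger, Zhang, Wang and Eldar [1] studied the compression of noisy bandlimited Gaussian graph signals using task-based quantization [2]. Alongside unrestricted linear sampling, they considered graph filters that admit a distributed implementation, and found numerically that the two perform similarly at sufficient bit budgets. They also pointed to other filters, vector quantization and entropy coding as possible improvements. This raises a basic question. With all of these tools allowed, how much is lost through locality alone?

Related work treats non-uniform task-based quantizers [3], noise shaping on graphs [4] and localized graph dictionaries [5]. For stationary sequences, sliding-block codes approach the rate-distortion function [6], and block codes of length $n$ for discrete memoryless sources have redundancy of order $(\ln n)/n$ [7]. Codes for sequences with few probes per decoded symbol are studied in [8], [9]. The usual methods for handling correlation do not answer the question on graphs. Coding small pieces separately discards the correlation between pieces, and on a bounded-degree expander any such partition cuts a constant fraction of the edges. Predictive coding [10] retains the correlation, but its chain of dependencies can run through the whole graph. We know of no earlier local coding theorem for general graphs.

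In this work we bound the cost of locality by the sum of two terms (Theorem 1). The first is the average reciprocal volume of a ball, which plays the role of the reciprocal block length. The second measures how much the spectrum varies at the frequency resolution available within the given radius. Neither involves the boundary of a ball, and no bound on the degrees is needed. We then prove a converse for each effect, valid for all nonlinear local codes (Theorem 2). The bounds agree up to logarithmic factors in the worst case over graphs, on tori with ideal bandlimited spectra, and on graphs of uniform polynomial growth with analytic spectra above the water level.

Our scheme uses the Gaussian test channel with a prefilter, a postfilter and prediction, as in [10]. It is run by successive refinement [11] with channel simulation [12], a combination also used in [13]. The new ingredient is Proposition 1, which removes the correlation within each refinement step while keeping the number of steps polylogarithmic. Its proof uses two extensions [14], [15] of the Marcus–Spielman–Srivastava theorem [16]. Repeated paving was used earlier, for matrix commutators, in [17].

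Section II formulates the problem. Section III presents the compression scheme, and Section IV gives the converse. Section V evaluates the bounds, and Section VI concludes. The longer proofs appear in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_v$ for the coordinate vector of node $v$. Entropies and the relative entropy $\mathrm{KL}$ are in nats. The ball of $r$ hops around $v$ is $\mathcal B(v,r)$. A matrix indexed by nodes has *range* $k$ if its entries vanish between nodes more than $k$ hops apart.

## II. System Model

In this section we describe the signal, define local codes, and introduce the quantity to be bounded.

### A. Graph Signal Model

Let $\mathcal G$ be a connected weighted undirected graph with node set $\mathcal V$ of size $N$. Its normalized Laplacian $L$ has eigenvalues $\lambda_1,\dots,\lambda_N\in[0,2]$. We observe

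$$x=f+w,\qquad f\sim\mathcal N(0,s(L)),\qquad w\sim\mathcal N(0,\sigma_0^2I),$$

where $f$ and $w$ are independent, $\sigma_0>0$, and the spectrum $s:[0,2]\to[0,s_{\max}]$ is measurable. When $s$ vanishes above a cutoff, this is the model of [1] with spectral variances $s(\lambda_i)$.

The covariance of $x$ is $C_x=s(L)+\sigma_0^2I$. The covariance of $\mathbb E[f|x]$ is $T=t(s(L))$, where $t(s)=s^2/(s+\sigma_0^2)$.

### B. Local Compression of Graph Signals

**Definition 1 (Local code).** In an *$r$-local code*, each node $v$ stores a word $b_v$ from its own binary prefix code, which may consist of the empty word alone. The word $b_v$ is a measurable function of $(x_u)_{u\in\mathcal B(v,r)}$. The estimate $\hat f_v$ is a function of $(b_u)_{u\in\mathcal B(v,r)}$.

The maps are deterministic. They may differ between nodes and may be designed with full knowledge of $\mathcal G$ and $s$.

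### C. Problem Formulation

Fix a water level $\theta>0$. The cost of a code combines its mean-squared error (MSE) with its expected length:

$$J=\mathbb E\|f-\hat f\|^2+2\theta\ln 2\sum_v\mathbb E|b_v|.$$

Shannon's limit for this cost is given by reverse water-filling [18], [19]. It equals $J^*=\sum_i j^*(s(\lambda_i))$, where

$$j^*(s)=s-t(s)+\min\{t(s),\theta\}+\theta\ln\max\{t(s)/\theta,1\}.$$

The *price of locality* is

$$\Delta(r)=\frac1N\Big(\inf_{r\text{-local codes}}J-J^*\Big).\tag{P1}$$

A code with $J\le J^*+N\delta$ has MSE within $N\delta$ of Shannon's distortion-rate function at its own expected rate. That benchmark allows centralized coding of arbitrarily many independent snapshots.

Unless stated otherwise, $c,C,\ell_0$ denote positive constants that depend only on $s_{\max},\sigma_0,\theta$. They may change between occurrences.

## III. Local Compression Method

We state the performance guarantee in Subsection III-A, design the filters in Subsection III-B, and assemble the code in Subsection III-C.

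### A. Achievable Performance

Define the volume term and the spectral term by

$$\nu(\rho)=\frac1N\sum_{v}\frac1{|\mathcal B(v,\rho)|},\qquad 
\omega(\delta)=\frac1N\sum_{i}\ \sup_{\lambda\in[0,2],\,|\lambda-\lambda_i|\le\delta}|s(\lambda)-s(\lambda_i)|^2 .$$

We call $s$ *regular* if it is real analytic on $[0,2]$ and $t(s(\lambda))>\theta$ throughout that interval.

**Theorem 1.** For every connected graph, every integer $\rho\ge1$, every $\ell\ge\ell_0$ and every $r\ge\ell^{100}\rho$,

$$\Delta(r)\le \ell^{100}\,\nu(\rho)+C\,\omega(1/\rho)+Ce^{-\ell}.\tag{1}$$

If $s$ is regular, the term $\omega(1/\rho)$ may be omitted, with $C$ and $\ell_0$ then depending also on $s$.

*Proof:* See Appendix C.

The exponent $100$ has not been optimized. From now on $\epsilon=e^{-\ell}$.

### B. Compression System Design

We first choose a test channel. For a log signal-to-noise ratio $\phi\in\mathbb R$, let $s_\phi>0$ solve $t(s_\phi)=\theta(1+e^\phi)$, and set

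$$g(\phi)=\Big(\frac{e^\phi}{s_\phi+\sigma_0^2}\Big)^{1/2},\qquad h(\phi)=\frac{g(\phi)\,s_\phi}{1+e^\phi}.$$

Consider one frequency, with signal variance $s$. Multiply its observation by $g$ and add unit Gaussian noise. Code the result using the reference law $\mathcal N(0,1+e^\phi)$, and multiply by $h$ to recover the signal. With $q=g^2(s+\sigma_0^2)$, the MSE plus $2\theta$ times the expected relative entropy is

$$j(s;\phi)=s-2ghs+h^2(1+q)+\theta\Big[\ln(1+e^\phi)+\frac{q-e^\phi}{1+e^\phi}\Big].\tag{2}$$

**Lemma 1.** For $\ell\ge\ell_0$ and $\rho\ge1$, there is a polynomial $\phi$ of degree at most $C\ell\rho$ such that $-\ell\le\phi\le C$ on $[0,2]$ and

$$\sum_i j\big(s(\lambda_i);\phi(\lambda_i)\big)\le J^*+CN\big(\omega(1/\rho)+\epsilon\big).$$

For regular $s$, the term $\omega(1/\rho)$ may be omitted, with constants depending also on $s$.

*Proof:* See Appendix A.

Put $Y=\phi(L)$ and $H=e^Y$. The task is now to convey $u=g(Y)x$ through unit white noise, using the model $u\sim\mathcal N(0,H)$.

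We do so through successive measurements $y_i=W_i^Tu+z_i$, with independent standard Gaussian vectors $z_i$. Define

$$M_i=\sum_{j\le i}W_jW_j^T,\qquad \Sigma_i=(H^{-1}+M_i)^{-1},\qquad G_i=W_i^T\Sigma_{i-1}W_i .$$

Under the model, $y_i$ given the earlier measurements is Gaussian with covariance $I+G_i$ and mean

$$\hat y_i=W_i^T\Sigma_{i-1}\sum_{j<i}W_jy_j.\tag{3}$$

If $M_n=I$, then $\sum_iW_iy_i$ equals $u$ plus unit white noise. If $G_i$ is diagonal, then the entries of $y_i$ can be coded in separate groups with no loss at the boundaries between groups. The next result meets both requirements, up to negligible errors, in few steps.

**Proposition 1.** For every $\kappa\ge1$ there are $C,\ell_0$, depending only on $\kappa$, with the following property. Let $\ell\ge\ell_0$, and let $Y$ be any symmetric matrix of range $k\ge1$ with $\|Y\|\le\ell$ and $H=e^Y\preceq\kappa I$. Then there are $N\times N$ matrices $W_1,\dots,W_n$, with $n\le\ell^{90}$, such that:

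1. $(1-\epsilon^3)I\preceq M_n\preceq I$.
2. Each $G_i$ is diagonal or has trace at most $\epsilon^3N$.
3. Each $W_i$ and each $\Sigma_i$ is within $\epsilon^3$, in operator norm, of a matrix of range $C\ell^3k$.

*Proof:* See Appendix B.

### C. Compression Algorithm

The measurements are turned into bits by the Poisson functional representation.

**Lemma 2 ([12, proof of Thm. 1]).** Let $Q$ be a probability law on a Euclidean space. Take an i.i.d. sequence with law $Q$ and an independent unit-rate Poisson process. For each $P\ll Q$, one can use them to select an index $K\ge1$ such that the $K$th element of the sequence has law $P$ and $\mathbb E\ln K\le \mathrm{KL}(P\|Q)+2$.

We encode $K$ with a Shannon code for the probabilities proportional to $K^{-1-\epsilon}$. Their normalizing sum is at most $2/\epsilon$, so the expected length in nats is at most

$$(1+\epsilon)\,\mathrm{KL}(P\|Q)+\ell+6.\tag{4}$$

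Set $D_i=G_i$ when $G_i$ is diagonal, and $D_i=0$ otherwise.

**Algorithm 1 (Local compression).** The matrices $g(Y),h(Y),W_i,\Sigma_i$ are replaced by approximations of range $C\ell^3k$ and accuracy $\epsilon^3$.

1. Choose a maximal set of *heads* with pairwise distances above $2\lceil3\ell\rceil\rho$. Form clusters by assigning each node to a nearest head.
2. Compute $u=g(Y)x$.
3. For $i=1,\dots,n$, apply Lemma 2 in every cluster with fresh randomness. Take $P$ and $Q$ to be the marginals on that cluster of $\mathcal N(W_i^Tu,I)$ and $\mathcal N(\hat y_i,I+D_i)$. The selected element defines $y_i$ on the cluster, and the head appends the codeword of its index.
4. To decode, recover $y_1,\dots,y_n$ in order and output $\hat f=h(Y)\sum_iW_iy_i$.

The sequences in step 3 are obtained by shifting and scaling standard Gaussian vectors known to both sides. This randomness is fixed at the end of the proof.

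## IV. Limits of Local Compression

In this section we show that finite volume and finite frequency resolution each cause an unavoidable loss.

### A. Converse Bounds

Let $\Pi=\max\{T/\theta,I\}$, with the maximum taken on each eigenvalue, and define

$$R_v=\tfrac12(\ln\Pi)_{v,v},\qquad \Gamma_\theta=s(L)\,C_x^{-1}(I-\Pi^{-1}).$$

The numbers $R_v$ are nonnegative and sum to the Shannon rate. The matrix $\Gamma_\theta$ is the end-to-end filter of the optimal test channel.

**Theorem 2.** For every $R>0$ there is $c_R>0$, depending only on $R,s_{\max},\sigma_0,\theta$, such that for every connected graph and every integer $r\ge0$,

$$\Delta(r)\ge\frac{c_R}{N}\sum_{v:\,R_v\ge R}\frac1{|\mathcal B(v,2r)|}.\tag{5}$$

In addition,

$$\Delta(r)\ge\frac cN\sum_{v}\ \sum_{u\notin\mathcal B(v,2r)}(\Gamma_\theta)_{v,u}^2.\tag{6}$$

*Proof:* See Appendix D.

### B. Discussion

Bound (5) assumes no block structure. It applies to overlapping windows and to any number of message-passing rounds that stay within the given radius. It also applies to randomized and fixed-length codes, since fixing the randomness preserves locality and fixed-length codes are prefix codes.

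Theorem 1 controls the expected total length. It does not impose a hard bit budget at each node. The design is centralized and relies on existence theorems, and the search in Lemma 2 can take time exponential in the cluster size. We do not claim that the spectral terms in (1) and (6) match for every spectrum.

## V. Evaluation of the Bounds

Here we specialize the two theorems. Constants may also depend on $s$ and on the fixed parameters in each statement, but not otherwise on the graph.

### A. Arbitrary Graphs

**Corollary 1.** Suppose that $s$ is Lipschitz on each of finitely many intervals that partition $[0,2]$. Suppose also that $N\ge r$, and that for each $\delta\in[1/r,1]$ at most $A\delta N$ eigenvalues lie within $\delta$ of a discontinuity of $s$. Then, for all sufficiently large $r$,

$$\Delta(r)\le(\ln r)^{201}/r.$$

On a cycle whose Shannon rate is at least $R>0$ per node, $\Delta(r)\ge c_R/(4r+1)$ for every spectrum.

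*Proof:* Take $\ell=\ln r$ and $\rho=\lfloor r/\ell^{100}\rfloor$ in (1). Connectedness gives $\nu(\rho)\le1/\rho$, and the spectral assumptions give $\omega(1/\rho)\le C/\rho$. On a cycle all $R_v$ are equal, so (5) gives the lower bound. ∎

### B. Regular Spectra

**Corollary 2.** Let $s$ be regular. On every connected graph, for $\ell\ge\ell_0$ and $r\ge\ell^{100}$,

$$c\,\nu(2r)\le\Delta(r)\le\ell^{100}\,\nu\big(\lfloor r/\ell^{100}\rfloor\big)+Ce^{-\ell}.$$

In particular, the following hold for fixed $a,a',d>0$ and sufficiently large $r$.

1. If $a\rho^d\le|\mathcal B(v,\rho)|\le a'\rho^d$ for all $v$ and $1\le\rho\le2r$, then $cr^{-d}\le\Delta(r)\le(\ln r)^Cr^{-d}$.
2. If $e^{a\rho}\le|\mathcal B(v,\rho)|\le e^{a'\rho}$ for all $v$ and $1\le\rho\le2r$, then $e^{-Cr}\le\Delta(r)\le\exp(-cr^{1/101})$.

*Proof:* Regularity bounds every $R_v$ below by a positive constant, so Theorems 1 and 2 give the first display. Take $\ell=d\ln r$ in case 1 and $\ell=r^{1/101}$ in case 2. ∎

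Case 1 includes large $d$-dimensional tori, and case 2 includes large bounded-degree expanders.

### C. Ideal Bandlimited Signals

**Corollary 3.** Let $s=s_{\max}\mathbf 1_{[0,\lambda_c]}$, with $0<\lambda_c<2$ and $t(s_{\max})>\theta$. Fix $d\ge1$. For sufficiently large $r$, on a $d$-dimensional torus whose side is sufficiently large in terms of $r$,

$$c/r\le\Delta(r)\le(\ln r)^{201}/r.$$

*Proof:* The limiting eigenvalue law is a rescaled convolution of $d$ arcsine laws. Its density near $\lambda_c$ has at most a logarithmic singularity. Hence $\omega(1/\rho)\le C(\ln\rho)/\rho$, and the upper bound follows as in Corollary 1.

As the side grows, the entries of $\Gamma_\theta$ converge to a positive multiple of the Fourier coefficients of the passband indicator. Fix all frequencies but the first. The passband is then an arc $[-a,a]$, and $0<a<\pi$ for a set of the fixed frequencies of positive measure. The coefficients of this arc are $\sin(ma)/(\pi m)$. Since $\sin^2(ma)+\sin^2((m+1)a)\ge\frac12\sin^2a$, their squares over $|m|>2r$ sum to at least $c\sin^2(a)/r$. Parseval's identity in the other frequencies, Fatou's lemma and (6) complete the proof. ∎

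## VI. Conclusions

Under the spectral conditions of Corollary 1, a single snapshot of a Gaussian graph signal can be encoded and decoded locally near the Shannon limit on any large connected graph. The worst-case loss is $1/r$ up to logarithmic factors. For regular spectra the loss is governed by the volume of a ball, so it decays faster than any power of $r$ on expanders. The exact logarithmic factors, the exact decay rate on expanders, and efficient constructions remain open.

## Appendix

We use Bernstein's approximation theorem [20, Thm. 8.2] in the following form. Let $0<\delta\le1$. Suppose that a real function on an interval of half-length $a$ extends analytically, with modulus at most $B$, to all points within distance $\delta a$ of the interval. Then a polynomial of degree $m$ approximates it within $2B\delta^{-1}e^{-m\delta/2}$.

Call a real function $\varphi$ *tame* if it extends analytically, with modulus at most $e^{C\ell}$, to distance $1$ from $[-\ell,\ell]$. For $Y$ as in Proposition 1 and every $m\ge1$, Bernstein's theorem shows that

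$$\varphi(Y)\text{ is within }e^{-m\ell}\text{ of a matrix of range }Cm\ell^2k.\tag{7}$$

### A. Proof of Lemma 1

The bracket in (2) is at least $\ln(1+q)$. The remaining terms, minimized over $h$, equal $s-t(s)+t(s)/(1+q)$. Minimizing over $q\ge0$ gives $j(s;\phi)\ge j^*(s)$, and substitution shows equality at $s=s_\phi$.

Since $j(s;\phi)$ is affine in $s$, it is the tangent to $j^*$ at $s_\phi$. The derivative of $j^*$ is Lipschitz on bounded intervals. Thus, for $\phi\le C$,

$$j(s;\phi)-j^*(s)\le C(s-s_\phi)^2.\tag{8}$$

Let $\bar s$ solve $t(\bar s)=\theta$. For $s\le\bar s$ we have $j^*(s)=s$, and (2) also gives

$$j(s;\phi)-j^*(s)\le Ce^\phi.\tag{9}$$

Put $\delta=1/\rho$ and

$$\phi_0(\lambda)=\ln\big(2\epsilon+(t(s(\lambda))/\theta-1)_+\big),$$

extended by its endpoint values outside $[0,2]$. Convolve $\phi_0$ with a Gaussian density of variance $\delta^2/(8\ell)$. This density has mass at most $2e^{-4\ell}$ outside $[-\delta,\delta]$. The convolution is entire and is bounded by $\ell e^{4\ell}$ in the strip $|\mathrm{Im}\,\lambda|\le\delta$.

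Bernstein's theorem therefore gives a polynomial $\phi$ of degree at most $C\ell\rho$ with the following property. For each $\lambda\in[0,2]$, the value $\phi(\lambda)$ is within $\epsilon$ of the interval between the infimum and the supremum of $\phi_0$ on $I_\lambda=[\lambda-\delta,\lambda+\delta]\cap[0,2]$. In particular, $-\ell\le\phi\le C$.

If $s\le\bar s$ throughout $I_\lambda$, then $e^{\phi(\lambda)}\le C\epsilon$, and (9) applies. Otherwise, note that $s_\phi$ is an increasing Lipschitz function of $e^\phi$, and that this function maps $(t(s)/\theta-1)_+$ to $\max\{s,\bar s\}$. Hence $s_{\phi(\lambda)}$ is within $C\epsilon$ of $[\inf_{I_\lambda}s,\ \sup_{I_\lambda}s]$, and (8) applies. Summing over the eigenvalues proves the general claim.

For regular $s$, approximate the analytic function $\ln(t(s(\lambda))/\theta-1)$ within $\epsilon$ by a polynomial of degree $C\ell$, and use (8). ∎

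### B. Proof of Proposition 1

In this proof, constants depend only on $\kappa$, and $\ell$ is large. We use two published results.

**Rank-one rounding [14].** Let $\eta_v$ be independent real random variables with finite supports, and let $\psi_v$ be vectors. Some outcome satisfies

$$\Big\|\sum_v(\eta_v-\mathbb E\eta_v)\psi_v\psi_v^T\Big\|\le4\Big\|\sum_v\mathrm{Var}(\eta_v)\|\psi_v\|^2\psi_v\psi_v^T\Big\|^{1/2}.$$

**Simultaneous paving [15].** Let $X_1,\dots,X_m$ be symmetric matrices with zero diagonals, and let $0<\gamma<1$. Their common index set has a partition into $O(m/\gamma^2)$ classes such that $\|(X_j)_{S,S}\|\le\gamma\|X_j\|$ for every $j$ and every class $S$. This is the one-sided theorem of [15] applied to the matrices $\pm X_j$.

#### 1) A norm that measures locality

Fix $k_*=\lceil C\ell^2k\rceil$, with $C$ chosen in part 2. For a matrix $X$ indexed by subsets of $\mathcal V$, and for $2\le\mu\le3$, define

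$$\|X\|_{(\mu)}=\inf\ \sup_{|z|<\mu}\|X(z)\|.$$

The infimum is over analytic functions $X(z)=\sum_{m\ge0}z^mX_m$ on this disk such that $X(1)=X$ and each $X_m$ is real and has range $mk_*$.

This norm is finite because the graph is connected. It dominates the operator norm and equals it on diagonal matrices. It is submultiplicative, invariant under transposition and nondecreasing in $\mu$. Passing to a submatrix does not increase it. We need three further facts.

- **(N1)** The norm of a block-diagonal matrix is the largest norm of its blocks. To see this, take the direct sum of the representing functions.
- **(N2)** The matrix $X$ is within $2^{1-m}\|X\|_{(2)}$ of a matrix of range $mk_*$. This follows from Cauchy's estimates.
- **(N3)** Suppose that $\|X\|\le B$, and that for each $m\ge1$ there is a matrix $X^{(m)}$ of range $mk_*$ within $B6^{-m}$ of $X$. Then $\|X\|_{(3)}\le7B$. To see this, use $\sum_{m\ge1}z^m(X^{(m)}-X^{(m-1)})$ with $X^{(0)}=0$.

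**Lemma 3.** Let $G$ be symmetric with $\|G\|_{(\mu)}\le B$. Let $2\le\mu-d<\mu\le3$ and $0<\gamma<1$, and put $m_0=\lceil(3/d)\ln(24/(\gamma d))\rceil$. There is a partition into $O(m_0^3/\gamma^2)$ classes such that, for every class $S$, the off-diagonal part of $G_{S,S}$ has $(\mu-d)$-norm at most $\gamma B$.

*Proof:* Choose a representing function bounded by $2B$, and symmetrize it. After deleting their diagonals, its coefficients have norms at most $4B\mu^{-m}$. On $|z|<\mu-d$, the terms with $m\ge m_0$ contribute at most

$$4B\sum_{m\ge m_0}(1-d/3)^m\le\gamma B/2.$$

Pave the first $m_0$ coefficients simultaneously with factor $\gamma/(8m_0)$. On each class they contribute at most $\gamma B/2$. ∎

#### 2) A nearly tight frame

Let $a$ run over the integer multiples of $1/\ell$ in $[-\ell-1,\ell+1]$. There are at most $3\ell^2$ such values. Define

$$\chi_a=e^{-\ell(Y-aI)^2},\qquad\chi_a^\pm=e^{\pm(Y-aI)/2}\chi_a,\qquad\beta=\sqrt{2/(\pi\ell)}.$$

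Poisson summation gives $\|\beta\sum_a\chi_a^2-I\|\le e^{-\ell}$.

Fix $a$, and let $\psi_v=(\chi_a^-e_v,\chi_ae_v,\chi_a^+e_v)\in\mathbb R^{3N}$. Then $\|\sum_v\psi_v\psi_v^T\|\le4$. Splitting the spectrum of $Y$ at distance $2$ from $a$ shows that

$$\|\psi_v\|^2\le63\|\chi_a^+e_v\|^2+3e^{2-8\ell}.$$

Call $v$ *heavy* if $\|\chi_a^+e_v\|^2\ge e^{-5\ell}$, and *light* otherwise. Heavy nodes satisfy $\|\psi_v\|^2\le64\|\chi_a^+e_v\|^2$.

For heavy $v$, put $p_v=\min\{1,\ell^8\|\psi_v\|^2\}$. Let $\eta_v$ equal $1/p_v$ with probability $p_v$, and $0$ otherwise. Then $\mathrm{Var}(\eta_v)\|\psi_v\|^2\le\ell^{-8}$. By rank-one rounding, we can fix an outcome with

$$\Big\|\sum_{v\text{ heavy}}(\eta_v-1)\psi_v\psi_v^T\Big\|\le8\ell^{-4}.\tag{10}$$

Let $\Phi_a$ have the columns $\sqrt{\eta_v}\,\chi_ae_v$, for heavy $v$ with $\eta_v>0$. Let $\Phi_a'$ have the columns $\chi_ae_v$, for light $v$. Columns are indexed by their nodes. Put $\Phi_a^\pm=e^{\pm(Y-aI)/2}\Phi_a$.

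These matrices have operator norms at most $C$, and $\eta_v\le e^{5\ell}$. Since $\eta_v\|\psi_v\|^2\ge\ell^{-8}$ whenever $\eta_v>0$,

$$\text{every column of }\Phi_a^+\text{ has squared norm at least }\ell^{-8}/64.\tag{11}$$

Define

$$F=\beta\sum_a\big(\Phi_a\Phi_a^T+\Phi_a'\Phi_a'^{\,T}\big).$$

The middle diagonal block and the $(+,-)$ block of (10) show that $F-I$ and $H^{1/2}FH^{-1/2}-I$ have operator norms at most $C\ell^{-2}$. We claim that these bounds also hold in the locality norm:

$$\|F-I\|_{(3)},\ \ \|H^{1/2}FH^{-1/2}-I\|_{(3)}\le C\ell^{-2},\tag{12}$$

$$\|\Phi_a\|_{(3)},\ \|\Phi_a^\pm\|_{(3)},\ \|\Phi_a'\|_{(3)},\ \|H^{1/2}\|_{(3)},\ \|(I+\vartheta H)^{-1}\|_{(3)}\le C\qquad(0\le\vartheta\le1).\tag{13}$$

Each matrix here is a sum of at most $C\ell^2$ terms $\varphi_1(Y)D\varphi_2(Y)$, or a submatrix of such a term. The functions $\varphi_1,\varphi_2$ are tame, and $D$ is diagonal with $\|D\|\le e^{5\ell}$. By (7), with a large enough constant in $k_*$, each matrix is within $e^{-\ell}6^{-m}$ of a matrix of range $mk_*$, for all $m\ge1$. Fact (N3) now gives (12) and (13).

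#### 3) Construction of the measurements

Set

$$\tau=\ell^{-14},\qquad n_0=\lceil4\ell/\tau\rceil,\qquad\mu_j=3-j/n_0.$$

We produce the measurements in $n_0$ rounds. After $j$ rounds, let $M$ be the sum of $WW^T$ over the matrices produced so far. We maintain a matrix $Z$ such that, with $\alpha=(1-\tau)^j$ and $Z^+=H^{1/2}ZH^{-1/2}$,

$$M=I-\alpha ZZ^T,\qquad\|Z-I\|_{(\mu_j)}\le\ell^{-1/2},\qquad\|Z^+-I\|_{(\mu_j)}\le\ell^{-1/2}.\tag{14}$$

Initially $M=0$ and $Z=I$. Whenever (14) holds, $0\preceq M\preceq I$.

*Start of a round.* For $M'\succeq0$, write

$$\Omega(M')=(I+H^{1/2}M'H^{1/2})^{-1},\qquad \mathcal K_a(M')=(Z^+\Phi_a^+)^T\,\Omega(M')\,(Z^+\Phi_a^+).$$

By (14), $\|M-(1-\alpha)I\|_{(\mu_j)}\le3\ell^{-1/2}$. A Neumann series around $(I+(1-\alpha)H)^{-1}$, together with (13), gives

$$\|\Omega(M)\|_{(\mu_j)}\le C,\qquad\|\mathcal K_a(M)\|_{(\mu_j)}\le C.$$

Also $\Omega(M)\succeq I/(1+\kappa)$. By (11) and (14), every diagonal entry of $\mathcal K_a(M)$ is therefore at least $c\ell^{-8}$.

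For each $a$, apply Lemma 3 to $\mathcal K_a(M)$ with $d=1/n_0$ and $\gamma=\ell^{-12}$. This gives at most $C\ell^{72}$ classes. For the rest of the round, all norms are $(\mu_{j+1})$-norms.

*Heavy measurements.* Process the pairs $(a,S)$, where $S$ is a class for $a$, in any order. For each pair we produce

$$W=\sqrt{\alpha\tau\beta}\;Z\,\Phi_{a,S}\,A_{a,S}.\tag{15}$$

Here $\Phi_{a,S}$ consists of the columns of $\Phi_a$ in $S$, and the square matrix $A_{a,S}$ is chosen as follows.

Assume that all earlier matrices $A$ in this round satisfy $\|A-I\|_{(\mu_{j+1})}\le1$. Let $M'$ be the current sum of all the matrices $WW^T$. Group the measurements of this round by $a$, and apply (N1) to each group. This gives

$$\|M'-M\|_{(\mu_{j+1})}\le C\tau\ell^2=C\ell^{-12},$$

regardless of the number of classes. Another Neumann series shows that $\Omega(M')-\Omega(M)$ and $\mathcal K_a(M')-\mathcal K_a(M)$ have norms at most $C\ell^{-12}$. Hence

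$$\mathcal K_a(M')_{S,S}=D+E,$$

where $D\succeq c\ell^{-8}I$ is the diagonal of $\mathcal K_a(M)_{S,S}$, and $E$ is symmetric with norm at most $C\ell^{-12}$. Define, by the binomial series,

$$A_{a,S}=(I+D^{-1}E)^{-1/2}=D^{-1/2}\big(I+D^{-1/2}ED^{-1/2}\big)^{-1/2}D^{1/2}.$$

Then

$$\|A_{a,S}-I\|_{(\mu_{j+1})}\le C\ell^{-4},\qquad A_{a,S}^T(D+E)A_{a,S}=D.\tag{16}$$

The first bound closes the induction within the round.

The current posterior covariance is $\Sigma=H^{1/2}\Omega(M')H^{1/2}$, and $H^{1/2}Z\Phi_a=e^{a/2}Z^+\Phi_a^+$. Thus (15) and (16) give

$$W^T\Sigma W=\alpha\tau\beta\,e^aD,$$

which is exactly diagonal.

*Light measurements.* Next, for each $a$, produce $W=\sqrt{\alpha\tau\beta}\,Z\Phi_a'$. The bounds on $M'-M$ and $\Omega(M')$ remain valid. Since every posterior covariance satisfies $\Sigma\preceq H$,

$$\mathrm{Tr}(W^T\Sigma W)\le e^a\|Z^+\|^2\sum_{v\text{ light}}\|\chi_a^+e_v\|^2\le4e^{1-4\ell}N\le\epsilon^3N.$$

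*End of the round.* The round has added $\alpha\tau Z\Xi Z^T$ to $M$, where

$$\Xi=F+\beta\sum_a\Phi_aB_a\Phi_a^T,\qquad B_a=\bigoplus_S\big(A_{a,S}A_{a,S}^T-I\big).$$

By (N1) and (16), $B_a$ has norm at most $C\ell^{-4}$. Moreover,

$$H^{1/2}\Phi_aB_a\Phi_a^TH^{-1/2}=\Phi_a^+B_a(\Phi_a^-)^T.$$

By (12) and (13), both $\Xi-I$ and $H^{1/2}\Xi H^{-1/2}-I$ have norm at most $C\ell^{-2}$. Set

$$Z_{\rm new}=Z\Big(I-\frac{\tau}{1-\tau}(\Xi-I)\Big)^{1/2}.$$

This restores the identity in (14) for $j+1$. Each of $Z$ and $Z^+$ has been multiplied by a matrix within $C\tau\ell^{-2}$ of $I$, where $C$ does not depend on the round. The product of at most $n_0$ such factors differs from $I$ by at most

$$(1+C\tau\ell^{-2})^{n_0}-1\le C/\ell\le\ell^{-1/2}.$$

Thus (14) holds after every round.

#### 4) Conclusion

Pad each $W$ with zero columns to make it $N\times N$. The number of measurements is at most $Cn_0\ell^2\ell^{72}\le\ell^{90}$.

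At the end, $0\preceq I-M_n=\alpha ZZ^T\preceq4e^{-4\ell}I$, which proves item 1. Item 2 was verified for both kinds of measurement. Every $W_i$ and $\Sigma_i$ has $(2)$-norm at most $C$, so (N2) with $m=\lceil C\ell\rceil$ proves item 3. ∎

### C. Proof of Theorem 1

Take $\phi$ from Lemma 1, and apply Proposition 1 to $Y=\phi(L)$, with $k\le C\ell\rho$.

The functions $g$ and $h$ are tame. Indeed, for $|\mathrm{Im}\,\phi|\le1$, both $t=\theta(1+e^\phi)$ and $s_\phi=\frac12\big(t+\sqrt t\sqrt{t+4\sigma_0^2}\big)$ have positive real part. By (7) and Proposition 1, all the approximations required by Algorithm 1 exist.

*Number of clusters.* Put $m=\lceil3\ell\rceil$. The balls of radius $m\rho$ around the heads are disjoint, so at most $2^{-m}N\le\epsilon^2N$ of them have $2^m$ or more nodes. For any other head $v$, some $0\le j<m$ satisfies $|\mathcal B(v,(j+1)\rho)|\le2|\mathcal B(v,j\rho)|$. Then

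$$\sum_{v'\in\mathcal B(v,j\rho)}\frac1{|\mathcal B(v',\rho)|}\ge\frac12.$$

The number of heads is therefore at most

$$N\big(2\nu(\rho)+\epsilon^2\big).\tag{17}$$

*Distortion.* First run Algorithm 1 with the exact matrices. By Lemma 2, it produces $y_i=W_i^Tu+z_i$, where the $z_i$ are standard Gaussian and independent of each other and of $(f,x)$. Thus $\sum_iW_iy_i$ equals $M_nu$ plus independent noise of covariance $M_n$. By item 1 of Proposition 1, the MSE is within $C\epsilon^3N$ of the sum, over frequencies, of the first three terms of (2).

*Rate.* Both laws used in step $i$ are product laws. Their relative entropies over the clusters therefore add up to

$$\tfrac12\ln\det(I+D_i)+\tfrac12\mathrm{Tr}\big[(I+D_i)^{-1}(d_id_i^T-D_i)\big],\qquad d_i=W_i^Tu-\hat y_i.\tag{18}$$

Let $H_u=g(Y)^2C_x$ be the true covariance of $u$, and let $W=[W_1,\dots,W_n]$. If every $D_i$ were replaced by $G_i$, then by (3) and the chain rule the expected sum of (18) would be

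$$\mathbb E\,\mathrm{KL}\big(\mathcal N(W^Tu,I)\,\|\,\mathcal N(0,I+W^THW)\big)=\tfrac12\ln\det(I+HM_n)+\tfrac12\mathrm{Tr}\big[(M_n^{-1}+H)^{-1}(H_u-H)\big].$$

This is within $C\epsilon^3N$ of half the sum, over frequencies, of the bracket in (2). In particular, it is at most $CN$. Every term in the chain rule is nonnegative, so it bounds the total for the steps in which $G_i$ is diagonal.

In any other step, (18) equals $\|d_i\|^2/2$. The vector $d_i$ is linear in $u$ and the noises, and it has covariance $G_i$ when $u\sim\mathcal N(0,H)$. Since $H_u\preceq CI\preceq C\epsilon^{-1}H$,

$$\mathbb E\|d_i\|^2\le C\epsilon^{-1}\mathrm{Tr}\,G_i\le C\epsilon^2N.$$

These steps contribute at most $\epsilon N$ in total.

*Truncation.* Now use the finite-range approximations, keeping the $D_i$ unchanged. The vectors $d_i$ and $\hat f$ are linear in $(x,z_1,\dots,z_n)$. Their coefficient matrices have norms at most $Cn$ and change by at most $Cn\epsilon^3$. The MSE and the expected sum of (18) thus change by at most $Cn^3\epsilon^3N\le\epsilon N$.

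Combining these estimates with (4) and (17), the cost averaged over the shared randomness is at most

$$\sum_i j\big(s(\lambda_i);\phi(\lambda_i)\big)+Cn\ell N\big(\nu(\rho)+\epsilon^2\big)+C\epsilon N.$$

Some fixed value of the randomness does at least as well. Lemma 1 and $n\le\ell^{90}$ now give the right side of (1).

*Locality.* Every cluster has diameter at most $C\ell\rho$, and every matrix used has range $C\ell^4\rho$. Each of the $n$ steps therefore increases the radius of dependence by at most $C\ell^4\rho$, for the encoder and for the decoder. The final radius is at most $C(n+1)\ell^4\rho\le\ell^{100}\rho$. Each head stores a concatenation of $n$ prefix codewords, and these concatenations form a prefix code. ∎

### D. Proof of Theorem 2

#### 1) The excess cost controls a relative entropy

Fix an $r$-local code of finite cost, with messages $b=(b_v)$. Put

$$\xi=C_x^{-1/2}x,\qquad V=\mathbb E\,\mathrm{Cov}(\xi|b),\qquad z=\hat f-\mathbb E[f|b].$$

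Then $\xi$ is standard Gaussian, $V\preceq I$ and $\mathbb E[f|x]=T^{1/2}\xi$. By orthogonality,

$$\mathbb E\|f-\hat f\|^2=\mathrm{Tr}(s(L)-T)+\mathrm{Tr}(TV)+\mathbb E\|z\|^2.$$

Let $P_b$ be the law of $\xi$ given $b$. Let $Q_b=\mathcal N(\mathbb E[\xi|b],\Pi^{-1})$, and let $\mathcal D=\mathbb E\,\mathrm{KL}(P_b\|Q_b)$. Since $b$ is a function of $\xi$, conditioning on $b$ lowers the differential entropy of $\xi$ by the entropy $\mathsf H(b)$. Hence

$$2\mathcal D=2\mathsf H(b)-N-\ln\det\Pi+\mathrm{Tr}(\Pi V).$$

We have $\theta\Pi=T+(\theta I-T)_+$ and $V\preceq I$. Also $\mathsf H(b)\le\ln2\sum_v\mathbb E|b_v|$. It follows that

$$J-J^*\ge2\theta\mathcal D+\mathbb E\|z\|^2.\tag{19}$$

The Gaussian maximum-entropy bound gives $2\mathcal D\ge\mathrm{Tr}(\Pi V)-N-\ln\det(\Pi V)$. The eigenvalues of $\Pi^{1/2}V\Pi^{1/2}$ lie in $(0,C]$, where $y-1-\ln y\ge c(y-1)^2$. Therefore

$$\|V-\Pi^{-1}\|_F^2\le C\mathcal D.\tag{20}$$

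#### 2) The spectral bound

The variable $(C_x^{-1}x)_u$ is centered and independent of all coordinates of $x$ other than $x_u$. The estimate $\hat f_v$ depends only on the observations in $\mathcal B(v,2r)$. Thus the matrix

$$X=\mathbb E[\hat fx^T]C_x^{-1}=\big(T^{1/2}(I-V)+\mathbb E[z\xi^T]\big)C_x^{-1/2}$$

has range $2r$. Bessel's inequality gives $\|\mathbb E[z\xi^T]\|_F^2\le\mathbb E\|z\|^2$. By (19) and (20), $\|X-\Gamma_\theta\|_F^2\le C(J-J^*)$, which proves (6).

#### 3) The volume bound

Order the nodes with $R_v\ge R$ at random, and keep each one that comes first among those in its ball of radius $2r$. Some ordering gives a set $\mathcal U$ with pairwise distances above $2r$ and

$$|\mathcal U|\ge\sum_{v:\,R_v\ge R}\frac1{|\mathcal B(v,2r)|}.$$

By (19), it suffices to prove $\mathcal D\ge c_R|\mathcal U|$.

Each encoder sees at most one node of $\mathcal U$. Given $b$ and the observations outside $\mathcal U$, the values on $\mathcal U$ that produce $b$ therefore form a product set $\prod_{u\in\mathcal U}\mathcal A_u$.

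Express $P_b$ and $Q_b$ in the coordinates $x$, and order $\mathcal U$. Let $P_u$ and $Q_u$ be their conditional laws for $x_u$, given the coordinates outside $\mathcal U$ and the earlier coordinates in $\mathcal U$. The law $Q_u$ is Gaussian, with some mean $m_u$ and with variance in $[c,C]$. Put $\delta_u=\mathbb E\,\mathrm{KL}(P_u\|Q_u)$. Then

$$\sum_{u\in\mathcal U}\delta_u\le\mathcal D,\qquad\mathbb E\,Q_u(\mathcal A_u^c)\le\delta_u,\qquad\mathbb E(x_u-m_u)^2\le C(1+\delta_u).\tag{21}$$

The first inequality is the chain rule. The second holds because $P_u$ is supported on $\mathcal A_u$, so that $\mathrm{KL}(P_u\|Q_u)\ge-\ln Q_u(\mathcal A_u)$. The third is the Donsker–Varadhan inequality applied to a small multiple of $(x_u-m_u)^2$.

Now resample $x_u$ from its Gaussian conditional law given the other observations. Call the new value $x_u'$ and the resulting messages $b'$. Then $b'\ne b$ exactly when $x_u'\notin\mathcal A_u$.

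Given $x$, the density of $x_u'$ is at most $C$. For $K\ge1$, the density of $Q_u$ on $[m_u-K,m_u+K]$ is at least $ce^{-CK^2}$. Since $\mathbb E(x_u'-x_u)^2\le C$, Markov's inequality and (21) give

$$\Pr(b'\ne b)\le\frac{C(1+\delta_u)}{K^2}+Ce^{CK^2}\delta_u.\tag{22}$$

We next show that a good code must be sensitive to $x_u$. Let $a_u$ be the unit vector in the direction of $C_x^{-1/2}e_u$, and put

$$\zeta=a_u^T\xi,\qquad\bar\zeta(b)=\mathbb E[\zeta|b],\qquad\gamma_u=a_u^T(V-\Pi^{-1})a_u.$$

Each $\gamma_u$ is a bounded multiple of a diagonal entry of $C_x^{-1/2}(V-\Pi^{-1})C_x^{-1/2}$. By (20), $\sum_u\gamma_u^2\le C\mathcal D$. Since $C_x$ and $\Pi$ commute and have spectra in $[c,C]$,

$$\mathbb E\,\bar\zeta(b)^2=a_u^T(I-\Pi^{-1})a_u-\gamma_u\ge cR-|\gamma_u|.\tag{23}$$

The variable $\zeta$ is standard Gaussian and independent of $b'$, and $b'$ has the same law as $b$. Hölder's inequality with exponents $4,4,2$ gives

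$$\mathbb E\,\bar\zeta(b)^2=\mathbb E\big[\zeta\,(\bar\zeta(b)-\bar\zeta(b'))\big]\le2\sqrt3\,\Pr(b'\ne b)^{1/2}.\tag{24}$$

Combining (22)–(24),

$$cR\le|\gamma_u|+C\Big(\frac{1+\delta_u}{K^2}+e^{CK^2}\delta_u\Big)^{1/2}.$$

Choosing $K$ large in terms of $R$ shows that $\delta_u+\gamma_u^2\ge c_R$ for every $u\in\mathcal U$. The sum of these quantities is at most $C\mathcal D$. This proves (5). ∎

## References

[1] P. Li, N. Shlezinger, H. Zhang, B. Wang, and Y. C. Eldar, "Task-based graph signal compression," arXiv:2110.12387, 2021.

[2] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, vol. 67, no. 20, 2019.

[3] N. I. Bernardo, J. Zhu, Y. C. Eldar, and J. Evans, "Design and analysis of hardware-limited non-uniform task-based quantizers," arXiv:2208.07525, 2022.

[4] J. Maly and A. Veselovska, "Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping," arXiv:2602.08669, 2026.

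[5] D. I Shuman, "Localized spectral graph filter frames," arXiv:2006.11220, 2020.

[6] R. M. Gray, D. L. Neuhoff, and D. S. Ornstein, "Nonblock source coding with a fidelity criterion," *Ann. Probab.*, vol. 3, no. 3, 1975.

[7] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[8] A. Makhdoumi, S.-L. Huang, M. Médard, and Y. Polyanskiy, "On locally decodable source coding," in *Proc. IEEE ICC*, 2015.

[9] S. Vatedka and A. Tchamkerten, "Local decode and update for big data compression," *IEEE Trans. Inf. Theory*, vol. 66, no. 9, 2020.

[10] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[11] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.

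[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[13] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

[14] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.*, vol. 375, 2020.

[15] M. Ravichandran and N. Srivastava, "Asymptotically optimal multi-paving," *Int. Math. Res. Not.*, 2021.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, no. 1, 2015.

[17] W. B. Johnson, N. Ozawa, and G. Schechtman, "A quantitative version of the commutator theorem for zero trace matrices," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[18] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, no. 4, 1970.

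[19] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[20] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.
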